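# Bregman Distances and the Modified Convergence Sensing Condition in Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interior proximal methods for convex vector optimization reach nonpolyhedral feasible sets through a modified *convergence sensing condition*. We determine the closed convex sets $\Omega\subset\mathbb R^n$, with nonempty interior, on which this condition holds for the Bregman distance of some essentially smooth function that is finite on $\Omega$. They are the sets that are polyhedral at each of their non-extreme points. On these sets the condition is superfluous. Under the other assumptions of the method, the iterates converge whenever the induced proximal distance is the Bregman distance of a lower semicontinuous function that is finite and strictly convex on $\Omega$. On every other set we construct such a function, and a problem with two convex objectives, for which the iterates do not converge. This function cannot always be taken continuous on $\Omega$: with continuous ones, the method also converges on sets defined by finitely many convex analytic inequalities.

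**Keywords:** *Interior proximal methods, vector optimization, Bregman distances, convergence sensing condition, nonpolyhedral sets.*

## 1 Introduction.

Fix a closed, convex and pointed cone $C\subset\mathbb R^m$ with nonempty interior. Write $y\preceq y'$ when $y'-y\in C$, and $y\prec y'$ when $y'-y\in\operatorname{int}(C)$. We are concerned with the problem

$$(VOP)\qquad C-\min\{F(x):x\in\Omega\},$$

where $\Omega\subset\mathbb R^n$ is closed and convex with nonempty interior $S$, and $F$ is $C$-convex and positively lower semicontinuous. A point $x^*\in\Omega$ is weakly efficient if no $x\in\Omega$ satisfies $F(x)\prec F(x^*)$.

Bonnel et al. (2005) carried the proximal point method over to vector optimization. Villacorta and Oliveira (2009) replaced its quadratic term by a proximal distance $d$ in the sense of Auslender and Teboulle (2006), which keeps the iterates $x^k$ in $S$. Their analysis uses a function $H$ induced by $d$, and shows that $\{H(y,x^k)\}$ converges for each cluster point $y$. To conclude that there is only one cluster point, one compares $H$ with the usual topology. The classical hypothesis, which goes back to Bregman (1967), is

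$$y^k\to y\quad\Longrightarrow\quad H(y,y^k)\to0. \tag{1}$$

The main example of $H$ is the Bregman distance

$$D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle,\qquad x\in\Omega,\ y\in S.$$

Indeed, under regularity assumptions every induced proximal distance has this form (Alvarez et al., 2017). The choice $d=D_h$ gives an interior method when $h$ is essentially smooth. In that case (1) is very restrictive. For compact $\Omega$ and a Legendre function $h$ continuous on $\Omega$, Pauwels (2023) proved that it holds if and only if $\Omega$ is a polytope.

Kaplan and Tichatschke (2007) weakened (1) by allowing, as a second possibility, that $H(\bar y,y^k)\to+\infty$ for all $\bar y\neq y$. They built suitable functions $h$ from the constraints, notably for sets described by linear and strictly convex inequalities; see also (Kaplan and Tichatschke, 2010). This modified condition is the means by which Villacorta and Oliveira treat nonpolyhedral sets. It seems not to have been asked *which* nonpolyhedral sets it covers, or whether it is needed on them.

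We answer both questions for Bregman distances. Call $h$ a *kernel* if it is lower semicontinuous, finite and strictly convex on $\Omega$, and differentiable on $S$. We will establish that the following statements are equivalent:

(i) $\Omega$ is polyhedral at each of its non-extreme points.

(ii) The Bregman distance of *some* essentially smooth kernel satisfies the modified sensing condition.

(iii) For *every* kernel $h$ and every $d$ that induces $D_h$, the method converges on all problems satisfying assumptions A and B of Section 2.2.

Thus, on a given set, either no essentially smooth kernel satisfies the condition or no kernel needs it. Statement (i) holds for all planar sets, and for all finite intersections of polyhedra and strictly convex sets. It fails for second-order cones in dimension at least three, for semidefinite cones of order at least two, and for the circular cylinder.

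The closest earlier result is that of Pauwels (2023), who also obtains convergence for all continuous strictly convex Legendre kernels on polytopes, and notes that other domains require different arguments. Chen et al. (2026) prove convergence of Bregman methods under a Kurdyka–Łojasiewicz type hypothesis on the objective, which we do not impose. Nonconvergent mirror descent sequences were constructed by Bolte and Pauwels (2022) on a square, with a Legendre function that is not strictly convex on the boundary, and by Li and Wei (2026) in policy optimization. Our nonconvergent example has a strongly convex kernel, and it exists on every set that violates (i).

Section 2 collects the preliminary material. Section 3 states the main theorem and studies the geometry of (i). Section 4 treats the sensing condition, Section 5 proves convergence of the exact and inexact methods without it, and Section 6 constructs the nonconvergent sequence.

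## 2 Preliminaries

Our notation follows (Rockafellar, 1970). We write lsc for lower semicontinuous, $h'(y;p)$ for the directional derivative, and $t_+=\max\{t,0\}$. The cone of feasible directions at $c\in\Omega$ is

$$T(c)=\{t(x-c):t\ge0,\ x\in\Omega\}.$$

The set $\Omega$ is *polyhedral at* $c$ if it coincides with a polyhedron in a neighbourhood of $c$. A point is *non-extreme* if it is the midpoint of two distinct points of $\Omega$.

**Lemma 2.1** [Rockafellar, 1970; Theorems 23.3, 26.1 and Lemma 26.2] *Let $h$ be lsc and convex, with $\operatorname{dom}h=\Omega$, and differentiable on $S$. The following properties, each required for all boundary points $y$ and all $x\in S$, are equivalent:*

(i) $\partial h(y)=\emptyset$;

(ii) $h'(y;x-y)=-\infty$;

(iii) $\langle\nabla h(y+t(x-y)),x-y\rangle\to-\infty$ *as* $t\downarrow0$;

(iv) $\|\nabla h(y^k)\|\to\infty$ *whenever $\{y^k\}\subset S$ converges to $y$.*

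Such a function is *essentially smooth*. By (ii), it remains so after adding an lsc convex function that is finite on $\Omega$ and differentiable on $S$.

### 2.1 Proximal distances

**Definition 2.1** *A function $d:\mathbb R^n\times S\to\mathbb R_+\cup\{+\infty\}$ is a **proximal distance** if, for each $y\in S$:*

$(P_1)$ *$d(\cdot,y)$ is lsc, convex, and continuously differentiable on $S$;*

$(P_2)$ *$\operatorname{dom}d(\cdot,y)\subset\Omega$, and the subdifferential of $d(\cdot,y)$ is nonempty exactly on $S$;*

$(P_3)$ *$d(\cdot,y)$ is level bounded;*

$(P_4)$ *$d(y,y)=0$.*

*We write $(d,H)\in\mathcal F(\Omega)$ if, in addition, $H:\Omega\times S\to\mathbb R_+$ satisfies $H(y,y)=0$, each $H(x,\cdot)$ is level bounded on $S$, and*

$$\langle\nabla_1d(z,y),x-z\rangle\le H(x,y)-H(x,z)\qquad\forall\,x\in\Omega,\ y,z\in S.$$

**Definition 2.2** *A pair $(d,H)\in\mathcal F(\Omega)$ belongs to $\mathcal F^*(\Omega)$ if:*

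$(P_5)$ *whenever $\{y^k\}\subset S$ is bounded, $\bar y\in\Omega$ and $H(\bar y,y^k)\to0$, we have $y^k\to\bar y$;*

$(P_6)$ *whenever $\{y^k\}\subset S$ converges to $y$, at least one of the following holds:*

$$H(y,y^k)\to0, \tag{2}$$

$$H(\bar y,y^k)\to+\infty\qquad\forall\,\bar y\in\Omega\setminus\{y\}. \tag{3}$$

**Remark 2.1** *Property $(P_6)$ is the modified sensing condition. Villacorta and Oliveira (2009) print (3) with $\bar y\in S$, but the proof of their Theorem 4.1 applies it to a cluster point, which may lie on the boundary. We adopt the form that this proof needs; see Remark 6.2.*

**Definition 2.3** *A **kernel** is an lsc function $h$ with $\operatorname{dom}h=\Omega$ that is strictly convex on $\Omega$ and differentiable on $S$. A bounded sequence $\{x^k\}\subset S$ is **Fejérian** for $h$ if $\{D_h(y,x^k)\}$ has a finite limit for each of its cluster points $y$.*

If a kernel $h$ is essentially smooth and strongly convex, then $(D_h,D_h)\in\mathcal F(\Omega)$ and $(P_5)$ holds. This follows from the three-point identity and the bound $D_h(x,y)\ge\gamma\|x-y\|^2$ for some $\gamma>0$. We will also use the identity

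$$D_h(y,x)+D_h(y',x)-2D_h(c,x)=h(y)+h(y')-2h(c),\qquad c=\tfrac12(y+y'). \tag{4}$$

**Lemma 2.2** *There is an essentially smooth, strongly convex kernel $h_0\ge0$ that is continuous on $\Omega$ and of class $C^\infty$ on $S$.*

Proof. If $\Omega=\mathbb R^n$, take $h_0=\|\cdot\|^2$. Otherwise we use the regularized distance of Lieberman (1985). Let $\delta$ be the signed distance to the boundary, positive on $S$. It is concave and 1-Lipschitz. Let $\varrho$ be a smooth probability density supported in the unit ball, and put

$$J(x,t)=\int\delta(x+\tfrac t2p)\,\varrho(p)\,dp.$$

This function is concave, smooth for $t\ne0$, and $\frac12$-Lipschitz in $t$. Hence $t=J(x,t)$ has a unique solution $t=\rho(x)$.

The hypograph of $\rho$ is the convex set $\{(x,t):t\le J(x,t)\}$, so $\rho$ is concave and continuous. Since $|\rho-\delta|\le|\rho|/2$, it is positive on $S$ and zero on the boundary. It is smooth on $S$ by the implicit function theorem.

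Take $h_0=\|\cdot\|^2-\sqrt\rho$ on $\Omega$, plus a constant that makes it nonnegative. For a boundary point $y$ and $x\in S$ we have $\rho(y+t(x-y))\ge t\rho(x)$, which gives Lemma 2.1(ii). $\square$

### 2.2 Vector optimization problem and related results

Let $C^*$ be the positive polar cone of $C$. The hypotheses on $F$ mean that $\langle F(\cdot),z\rangle$ is convex and lsc for every $z\in C^*$. We recall the assumptions and methods of (Villacorta and Oliveira, 2009).

**Assumption A.** $F$ is finite on $\Omega$, and $\langle F(\cdot),\tilde z\rangle$ is bounded below on $\Omega$ for some $\tilde z\in C^*\setminus\{0\}$.

**Assumption B.** If $\{a^k\}\subset\Omega$, $a^0=x^0$ and $F(a^{k+1})\preceq F(a^k)$ for all $k$, then some $a\in\Omega$ satisfies $F(a)\preceq F(a^k)$ for all $k$.

Let $x^0\in S$, let $\{\beta_k\}$ be positive and bounded, and let $e_k\in\operatorname{int}(C)$ be unit vectors. Put $\Omega_k=\{x\in\Omega:F(x)\preceq F(x^k)\}$. The exact method (EIPM) takes as $x^{k+1}\in S$ a weakly efficient minimizer of

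$$F(x)+\beta_kd(x,x^k)e_k\quad\text{over }\Omega_k.$$

The inexact method (IIPM) uses two pairs $(d_i,H_i)$, and unit vectors $z_k\in C^*$ with $\langle F(\cdot),z_k\rangle$ bounded below on $\Omega$. It finds $x^{k+1}\in S$ and $w^{k+1}\in\mathbb R^n$ such that

$$w^{k+1}\in\partial_{\varepsilon_k}\big(\langle F(\cdot),z_k\rangle+I_{\Omega_k}\big)(x^{k+1})+\beta_k\langle e_k,z_k\rangle\nabla_1(d_1+d_2)(x^{k+1},x^k).$$

For this method we set $H=H_1+H_2$ and require the following.

**Assumption C.** The series $\sum_k\max\{\|w^{k+1}\|,\varepsilon_k\}/(\beta_k\langle e_k,z_k\rangle)$ converges. For each $x\in\Omega$ there are $\alpha(x)>0$ and $c(x)$ with $H_2(x,y)+c(x)\ge\alpha(x)\|x-y\|$ for all $y\in S$.

**Lemma 2.3** [Villacorta and Oliveira, 2009; Propositions 4.1 and 5.1, with their (31) and (44)] *Assume A and B. Let $\{x^k\}$ be generated by EIPM with $(d,H)\in\mathcal F(\Omega)$, or by IIPM with $(d_i,H_i)\in\mathcal F(\Omega)$ under assumption C. Then $\{x^k\}$ is bounded. Each cluster point $y$ is weakly efficient, and $\{H(y,x^k)\}$ has a finite limit.*

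## 3 The problem

We want to know for which $\Omega$ the class $\mathcal F^*(\Omega)$ contains a Bregman pair, and what happens to the method on the other sets. The answer is expressed by one geometric property.

**Assumption G.** $\Omega$ is polyhedral at each of its non-extreme points.

**Theorem 3.1** *For a closed convex set $\Omega\subset\mathbb R^n$ with nonempty interior, the following are equivalent:*

(a) *$\Omega$ satisfies G.*

(b) *There is an essentially smooth kernel $h$ with $(D_h,D_h)\in\mathcal F^*(\Omega)$.*

(c) *For every kernel, every Fejérian sequence converges.*

(d) *For every kernel $h$, every $d$ with $(d,D_h)\in\mathcal F(\Omega)$, and every VOP on $\Omega$ satisfying A and B, each sequence generated by EIPM converges to a weakly efficient solution.*

The proof is completed at the end of Section 6.

**Remark 3.1** *Polyhedra, strictly convex sets and planar sets satisfy G. The property passes to finite intersections, since a non-extreme point of the intersection is non-extreme in each of the sets.*

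*On the other hand, nonzero points of a cone are non-extreme. So G fails for the second-order cone in dimension at least three, and for the semidefinite cone of order at least two. It also fails for $\Omega_1\times\Omega_2$ when $\Omega_2$ has more than one point and $\Omega_1$ is not polyhedral at some point.*

The next proposition is a local statement in the spirit of Klee (1959). Its proof uses the following observation. If $y,y',x\in\Omega$ and $c=\frac12(y+y')$, then $c+\frac12(x-y)=\frac12(x+y')\in\Omega$. Therefore

$$T(y)\subset T(c). \tag{5}$$

**Proposition 3.1** *The following are equivalent:*

(i) *$\Omega$ satisfies G.*

(ii) *$T(c)$ is closed for every non-extreme point $c$.*

(iii) *$\Omega$ coincides with $c+T(c)$ near every non-extreme point $c$.*

Proof. Clearly (i) implies (ii).

Assume (ii), and suppose that (iii) fails at $c$. Then there are $z^j\in T(c)$ with $z^j\to0$ and $c+z^j\notin\Omega$. Along a subsequence,

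$$z^j=\sum_{i=1}^rt_{ji}\,\omega_i,\qquad t_{ji}>0,\quad t_{j1}\to0,\quad t_{j,i+1}/t_{ji}\to0,$$

with orthonormal $\omega_1,\dots,\omega_r$. To obtain this form, take a limit $\omega_1$ of $z^j/\|z^j\|$, repeat with the components orthogonal to $\omega_1$, and stop when the remaining components vanish along a subsequence.

Starting from $c_0=c$, we construct non-extreme points $c_i=c_{i-1}+\epsilon_i\omega_i$, with $\epsilon_i>0$, such that $T(c_i)$ contains $T(c)$ and $\pm\omega_1,\dots,\pm\omega_i$. Given $c_{i-1}$, the closed convex cone $T(c_{i-1})$ contains $t_{ji}^{-1}\sum_{l\ge i}t_{jl}\omega_l$, and hence its limit $\omega_i$. Choose $\epsilon_i$ with $c_{i-1}+2\epsilon_i\omega_i\in\Omega$. By (5), $c_i$ has the required properties.

For large $j$ we have $1\ge t_{j1}/\epsilon_1\ge\dots\ge t_{jr}/\epsilon_r>0$. This means that $c+z^j\in\operatorname{conv}\{c_0,\dots,c_r\}\subset\Omega$, a contradiction. So (iii) holds.

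Finally assume (iii), and let $\Omega$ coincide with $c+T(c)$ in an open ball $V$ about a non-extreme point $c$. The cone $T(c)$ contains a line, so no point of $\Omega\cap V$ is extreme. Let $Q\subset V$ be a closed cube centred at $c$. Near each of its points, $\Omega\cap Q$ coincides with a cone having that point as apex. Each point therefore has a neighbourhood containing no other extreme point of $\Omega\cap Q$. By compactness, $\Omega\cap Q$ is a polytope. $\square$

By (5) and (iii), assumption G has the following consequence. If $y\ne y'$ belong to $\Omega$ and $K>0$, then

$$\tfrac12(y+y')+K(x-y)\in\Omega\quad\text{for all }x\in\Omega\text{ sufficiently close to }y. \tag{6}$$

When G fails, the failure can be seen in a three-dimensional section.

**Proposition 3.2** *Suppose that G fails. After a translation of $\Omega$, there are linearly independent vectors $v,u,w$, with $\pm v\in\Omega$ and $w\in S$, such that:*

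(i) *There are boundary points $p^j=\lambda_j(u+t_jw)$, where $\lambda_j$ and $t_j$ are positive and tend to $0$, with $\theta p^j\in S$ for $0<\theta<1$.*

(ii) *If the points of $L=\operatorname{span}\{v,u,w\}$ are written $x=s(x)v+a(x)u+b(x)w$, then $b>0$ on $S\cap L$.*

Proof. By Proposition 3.1, we may assume that $0$ is non-extreme and $T=T(0)$ is not closed. Take $v\ne0$ with $\pm v\in\Omega$, take $u\in\overline T\setminus T$, and take $w\in S$.

Since $u$ is a boundary point of $\overline T$, some nonzero linear functional $\nu$ is nonnegative on $T$ and vanishes at $u$. Then $\nu(v)=0$ and $\nu>0$ on $S$. Also $u\notin\mathbb Rv$, because $\mathbb Rv\subset T$. This gives the linear independence and (ii).

For $t>0$, the vector $u+tw$ is interior to $T$, so the ray it generates meets $S$. Let $\lambda(t)=\sup\{\lambda:\lambda(u+tw)\in\Omega\}$. Then $\lambda(t)\to0$ as $t\downarrow0$, for otherwise a positive multiple of $u$ would lie in the closed set $\Omega$. Taking small $t_j\downarrow0$ and $\lambda_j=\lambda(t_j)$ gives (i). $\square$

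## 4 The modified convergence sensing condition

We first show that G is necessary. The blow-up of $D_h$ along a chord, used below, is also the mechanism of (Pauwels, 2023; Lemma 1).

**Proposition 4.1** *Let $h$ be lsc, convex and essentially smooth, with $\operatorname{dom}h=\Omega$. If $D_h$ satisfies $(P_6)$, then $\Omega$ satisfies G.*

Proof. Suppose that G fails, and use the notation of Proposition 3.2. The function $\varphi(\theta)=h(\theta p^j)$ is finite, convex and lsc on $[0,1]$, hence continuous. For $0<\theta<1$,

$$D_h(0,\theta p^j)=\varphi(0)-\varphi(\theta)+\theta\varphi'(\theta).$$

This expression is continuous in $\theta$. It tends to $0$ as $\theta\downarrow0$, since it is nonnegative and $\theta\varphi'(\theta)\le\varphi(2\theta)-\varphi(\theta)$. It tends to $+\infty$ as $\theta\uparrow1$, by Lemma 2.1(iii).

So there are points $y^j=\theta_jp^j\in S$ with $D_h(0,y^j)=1$, and they converge to $0$. By (4),

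$$D_h(v,y^j)+D_h(-v,y^j)=2+h(v)+h(-v)-2h(0).$$

Hence $\{D_h(v,y^j)\}$ is bounded. Both (2) and (3) fail for $\{y^j\}$. $\square$

For the converse we need a function that is infinitely steep at the nonpolyhedral points in all feasible directions, including those along the boundary.

**Proposition 4.2** *Let $N$ be a closed set of extreme points of $\Omega$. There is a bounded continuous convex function $\psi:\Omega\to\mathbb R$, differentiable on $S$, such that*

$$\psi'(y;y'-y)=-\infty\qquad\forall\,y\in N,\ y'\in\Omega\setminus\{y\}.$$

Proof. Let $y\in N$ and $\epsilon>0$. We claim that there is an affine function $\ell$ with

$$\ell(y)>\tfrac12,\qquad\ell\le1\text{ on }\Omega,\qquad\ell(x)\le0\ \text{ if }x\in\Omega\text{ and }\|x-y\|\ge\epsilon. \tag{7}$$

This follows from a standard fact about envelopes at extreme points. Consider $\chi(x)=1-\|x-y\|/\epsilon$ on the compact set $\{x\in\Omega:\|x-y\|\le\epsilon\}$. Its convex envelope is lsc, and equals $1$ at $y$ because $y$ is extreme. So $\chi$ has an affine minorant $\ell$ with $\ell(y)>\frac12$. If $x\in\Omega$ and $\|x-y\|\ge\epsilon$, the segment $[y,x]$ contains a point where $\ell\le0$. Hence $\ell(x)\le0$, which proves (7).

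For $j\ge1$, cover the compact set $N_j=\{y\in N:\|y\|\le j\}$ by finitely many sets $\{\ell_i>\frac12\}$, $i=1,\dots,M$, where each $\ell_i$ is given by (7) with $\epsilon=8^{-j}$. Choose $p\ge2$ with $M^{2/p}\le2$, and put

$$\psi_j=\Big(\sum_{i=1}^M(\ell_i)_+^p\Big)^{2/p}.$$

If $N_j$ is empty, put $\psi_j=0$. Each $\psi_j$ is convex and differentiable, takes values in $[0,2]$ on $\Omega$, and is at least $\frac14$ on $N_j$. It vanishes at the points of $\Omega$ whose distance from $N$ is at least $8^{-j}$.

The series $\psi=\sum_j2^{-j}\psi_j$ thus converges uniformly on $\Omega$, and is a finite sum on each compact subset of $S$.

Fix $y\in N$ and $y'\in\Omega\setminus\{y\}$, and let $x_j=y+4^{-j}(y'-y)$. If one of the functions $\ell_i$ defining $\psi_j$ is positive at $x_j$, it is also positive at $y$ or at $y'$. By (7), $x_j$ is then within $2\cdot8^{-j}$ of $y$ or of $y'$. This is false for large $j$. So, for large $j$, we have $\psi_j(x_j)=0$ and $\psi_j(y)\ge\frac14$.

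For every index $l$, convexity gives $\psi_l(x_j)-\psi_l(y)\le2\cdot4^{-j}$. Therefore

$$4^j\big(\psi(x_j)-\psi(y)\big)\le2-2^{j-2}\to-\infty.\qquad\square$$

**Theorem 4.1** *If $\Omega$ satisfies G, there is an essentially smooth, strongly convex kernel $h$, continuous on $\Omega$, with $(D_h,D_h)\in\mathcal F^*(\Omega)$.*

Proof. Let $N$ be the set of points at which $\Omega$ is not polyhedral. It is closed and, by G, consists of extreme points. Take $h=h_0+\psi$, with $h_0$ from Lemma 2.2 and $\psi$ from Proposition 4.2. Only $(P_6)$ remains to be checked. Let $\{y^k\}\subset S$ converge to $y$.

If $y\notin N$, then $2y^k-y\in\Omega$ for large $k$. As in (Pauwels, 2023), convexity and continuity give

$$0\le D_h(y,y^k)\le h(y)-2h(y^k)+h(2y^k-y)\to0,$$

which is (2).

If $y\in N$, let $\bar y\in\Omega\setminus\{y\}$. For $0<t<1$,

$$\limsup_{k\to\infty}\,\langle\nabla h(y^k),\bar y-y^k\rangle\le\lim_{k\to\infty}\frac{h(y^k+t(\bar y-y^k))-h(y^k)}t=\frac{h(y+t(\bar y-y))-h(y)}t.$$

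The last quotient tends to $-\infty$ as $t\downarrow0$. This proves (3). $\square$

## 5 Convergence without the sensing condition

A given kernel on a set satisfying G need not satisfy $(P_6)$. However, it always has the following property, and this is enough.

**Proposition 5.1** *Let $\Omega$ satisfy G and let $h$ be a kernel. If $\{y^k\}\subset S$ converges to $y$, and $\{D_h(y',y^k)\}$ is bounded for some $y'\in\Omega\setminus\{y\}$, then $D_h(y,y^k)\to0$.*

Proof. Let $c=\frac12(y+y')$. Some neighbourhood of $c$ in $\Omega$ is a polytope, so $h$ is bounded above on it by a constant $M$. Put

$$\ell_k(x)=h(y^k)+\langle\nabla h(y^k),x-y^k\rangle,\qquad\delta_k=\langle\nabla h(y^k),y^k-y\rangle.$$

Fix $K>1$. By (6), the point $c+K(y^k-y)$ lies in that neighbourhood for large $k$. Since $\ell_k\le h$ and $\ell_k(y)=h(y^k)-\delta_k$,

$$M\ge\ell_k\big(c+K(y^k-y)\big)=\tfrac12\ell_k(y')+\tfrac12h(y^k)+(K-\tfrac12)\delta_k.$$

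The numbers $\ell_k(y')=h(y')-D_h(y',y^k)$ are bounded. The numbers $h(y^k)$ are bounded below, because $h$ is lsc. Thus $\limsup_k\delta_k\le M'/(K-\frac12)$, with $M'$ independent of $K$, and so $\limsup_k\delta_k\le0$. Now

$$0\le D_h(y,y^k)=h(y)-h(y^k)+\delta_k,$$

and lower semicontinuity gives the result. $\square$

**Theorem 5.1** *Let $\Omega$ satisfy G and let $h$ be a kernel. Then every Fejérian sequence converges. In particular, under the hypotheses of Lemma 2.3 with $H=D_h$, the sequences generated by EIPM and IIPM converge to weakly efficient solutions of VOP.*

Proof. Suppose that a Fejérian sequence $\{x^k\}$ has two distinct cluster points $y$ and $y'$. Both $\{D_h(y,x^k)\}$ and $\{D_h(y',x^k)\}$ converge. Proposition 5.1, applied along subsequences tending to $y$ and to $y'$, shows that both limits are zero.

Since $D_h\ge0$, identity (4) gives $h(y)+h(y')-2h(c)\le0$ at the midpoint $c$. This contradicts strict convexity. The last assertion follows from Lemma 2.3. $\square$

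If the kernel is continuous on $\Omega$, we can go beyond G. The proof combines the argument of Opial (1967) with a difference quotient estimate of the kind used by Tseng and Bertsekas (1991).

**Theorem 5.2** *Let $\Omega=\bigcap_{i=1}^pA_i^{-1}(\Omega_i)$, where the maps $A_i$ are affine. Suppose that each $\Omega_i$ is either a closed convex set satisfying G, or a set $\{g_i\le0\}$ with $g_i$ convex and real analytic on the whole space. Then the conclusions of Theorem 5.1 hold for every kernel $h$ that is continuous on $\Omega$.*

Proof. We first show that, for all $y,y'\in\Omega$,

$$x+\tfrac12(y'-y)\in\Omega\quad\text{for all }x\in\Omega\text{ sufficiently close to }y. \tag{8}$$

This property passes to affine preimages and finite intersections, so it suffices to verify it for each $\Omega_i$ and $y\neq y'$. Under G it is (6) with $K=1$.

For $\{g_i\le0\}$, let $c=\frac12(y+y')$. If $g_i(c)<0$, (8) follows from continuity. Otherwise $g_i$ vanishes on $[y,y']$ by convexity, and on the whole line by analyticity. It is then constant on every parallel line (Rockafellar, 1970; Corollary 8.6.1), and (8) follows again.

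Now suppose that a Fejérian sequence $\{x^k\}$ has distinct cluster points $y$ and $y'$, with midpoint $c$. Along a subsequence tending to $y$, (8) and convexity give

$$\begin{aligned}D_h(y',x^k)-D_h(y,x^k)&=h(y')-h(y)-\langle\nabla h(x^k),y'-y\rangle\\&\ge h(y')-h(y)-2\big[h\big(x^k+\tfrac12(y'-y)\big)-h(x^k)\big].\end{aligned}$$

The last expression tends to $h(y')+h(y)-2h(c)>0$. So the limit of $D_h(y',x^k)-D_h(y,x^k)$ is positive. Exchanging $y$ and $y'$ shows that it is negative, a contradiction. $\square$

## 6 A nonconvergent interior proximal sequence

Throughout this section G fails, and $v,u,w,p^j,L,s,a,b$ are as in Proposition 3.2. We extend $s,a,b$ to linear functionals on $\mathbb R^n$, and put $s_j=(-1)^j/4$.

The construction has two parts. The kernel forces the coordinate $s$ to be near $s_j$ whenever the gradient has a prescribed direction $\eta_j$ and a suitable size. The objective then drives the gradient through all these directions at such a size.

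**Proposition 6.1** *There exist:*

- *an essentially smooth, strongly convex kernel $h\ge0$, of class $C^\infty$ on $S$ and bounded on bounded subsets of $\Omega$;*
- *functionals $\eta_j=\alpha_ja-\gamma_jb$ on $L$, with $\alpha_j,\gamma_j>0$ and $\alpha_j/\gamma_j\to0$;*
- *a bounded sequence $\{y^j\}\subset\Omega\cap L$,*

*such that*

$$\eta_j(y^j)=\tfrac12,\qquad h(y^j)\le2, \tag{9}$$

*and, for all $x\in\Omega\cap L$ and $0\le\mu\le1000$,*

$$\mu\eta_j(x)-h(x)\le\frac\mu2-\mu\big(s(x)-s_j\big)^2. \tag{10}$$

Proof. Since $p^j/2\in S$, a supporting hyperplane at $p^j$ does not contain the origin. So there is a linear functional $\xi_j$ with $\xi_j\le1$ on $\Omega$ and $\xi_j(p^j)=1$. In particular $|\xi_j(v)|\le1$ and $\|\xi_j\|\to\infty$.

If the ball of radius $\epsilon$ about $x$ lies in $\Omega$, then $\xi_j(x)\le1-\epsilon\|\xi_j\|$. Thus $\xi_j\to-\infty$ uniformly on compact subsets of $S$. This applies at $w$ and at each $p^i/2$. Since also $p^j\to0$, we may pass to a subsequence and renumber it so that

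$$\xi_j(w)<0,\qquad\xi_i(p^j)\le\tfrac12\quad\text{and}\quad\xi_j(p^i)\le0\quad\text{for }i<j.$$

Put $\alpha_j=\xi_j(u)$ and $\gamma_j=-\xi_j(w)>0$. From $\xi_j(p^j)=1$ we get $\alpha_j>0$. From $\xi_j(p^{j-1})\le0$ we get $\alpha_j/\gamma_j\le t_{j-1}\to0$. The functional $\eta_j=\xi_j-\xi_j(v)s$ equals $\alpha_ja-\gamma_jb$ on $L$, and is at most $1+|s|$ on $\Omega$. Define

$$U_j(x)=\eta_j(x)-\tfrac12+\big(s(x)-s_j\big)^2,\qquad U=\max\Big\{0,\ \sup_jU_j\Big\},\qquad y^j=s_jv+\tfrac12p^j.$$

The function $U$ is bounded on bounded subsets of $\Omega$. The point $y^j$ lies in $\Omega$, being a convex combination of $\pm v$, $p^j$ and $0$. We have $\eta_j(y^j)=\frac12$ and $U_j(y^j)=0$. For $i\ne j$ we have $U_i(y^j)\le\frac14-\frac12+\frac14=0$. Hence $U(y^j)=0$.

We smooth the supremum in a standard way. Let $\varrho$ be an even smooth probability density supported in $[-1,1]$, and set

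$$\psi_0=0,\qquad\psi_j=\int\max\{\psi_{j-1},\ 1000\,U_j+2^{-j}t\}\,\varrho(t)\,dt.$$

Each $\psi_j$ is convex and smooth on $\mathbb R^n$, and

$$0\le\psi_j-\max\{\psi_{j-1},1000\,U_j\}\le2^{-j}.$$

The increasing limit $\psi$ is therefore lsc and convex, with $1000\,U\le\psi\le1000\,U+1$. On a compact subset of $S$ we have $U_j\to-\infty$ uniformly, so $\psi_j=\psi_{j-1}$ there for large $j$. Thus $\psi$ is smooth on $S$.

Take $h=\epsilon h_0+\psi$, with $h_0$ from Lemma 2.2 and $\epsilon>0$ so small that $\epsilon h_0(y^j)\le1$ for all $j$. Then (9) holds. Inequality (10) follows from $h\ge1000\,U\ge\mu U_j$. $\square$

We will use the following consequence of Lemma 2.1(ii), valid because $L$ meets $S$. If a finite convex function is added to $h$, the minimum of the sum over $\Omega\cap L$ is attained at a unique point, and this point lies in $S$.

For $(q,r)\in\mathbb R^2$, define

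$$\Phi(q,r)=\max_{x\in\Omega\cap L}\{qa(x)-rb(x)-h(x)\},$$

and let $X(q,r)\in S\cap L$ be the maximizer. It is characterized by the fact that $\nabla h(X(q,r))$, viewed as a functional on $L$, equals $qa-rb$. By strong convexity, $X$ is continuous.

Put $(q_0,r_0)=500(\alpha_1,\gamma_1)$ and $x^0=X(q_0,r_0)$. By (9) and (10),

$$248\le\Phi(q_0,r_0)\le250. \tag{11}$$

**Proposition 6.2** *There is a finite sublinear function $f\ge0$ on $\mathbb R^n$, with $f(-y^j)\le1$ for all $j$, such that the sequence*

$$x^{k+1}=\arg\min\{f(x)+D_h(x,x^k):x\in\Omega\cap L\} \tag{12}$$

*is bounded and has the form $x^k=X(q_k,r_k)$, where $q_k,r_k>0$ and*

$$247\le\Phi(q_k,r_k)\le250,\qquad f(x^k)\le1,\qquad q_k/r_k\to0.$$

*Moreover, the functionals $\Theta_k=q_ka-r_kb$ satisfy $\Theta_k-\Theta_{k+1}\le f$ on $L$.*

Proof. Consider the set

$$W=\{(q,r):q\ge q_0,\ r\ge r_0,\ 247\le\Phi(q,r)\le250\}.$$

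Let $(q,r)\in W$ and $x=X(q,r)$. Since $D_h(0,x)=h(0)+\Phi(q,r)$, strong convexity shows that $X(W)$ is bounded. Let $B_0>0$ be an upper bound for $b$ on $X(W)$.

We have $qa(x)-rb(x)=\Phi(q,r)+h(x)>0$ and $b(x)>0$. Hence

$$\zeta(x):=a(x)/b(x)>r/q>0. \tag{13}$$

Testing the maximum that defines $\Phi$ at $p^i$ gives

$$q\le t_ir+R_i,\qquad R_i=\big(250+h(p^i)\big)/\lambda_i. \tag{14}$$

If $t_i\zeta(x)\le\frac12$, then (13) and (14) give $q\le2R_i$. So $q$ stays bounded when $\zeta(x)$ does. Consequently there is a continuous nondecreasing function $\Gamma\ge1$ on $[0,\infty)$ with

$$q\le\Gamma\big(\zeta(X(q,r))\big)\qquad\forall\,(q,r)\in W. \tag{15}$$

Now we define the objective. For $\epsilon>0$ and $\zeta\ge0$, let

$$\kappa(\zeta)=\min\Big\{1,\frac{q_0}{2B_0\Gamma(\zeta)^2}\Big\},\qquad g(\zeta)=\epsilon\exp\Big(-\int_0^\zeta\frac{dt}{\kappa(t)}\Big),\qquad\phi(\zeta)=\int_\zeta^\infty g(t)\,dt.$$

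Since $\kappa$ is nonincreasing and at most $1$, we have $\phi\le\kappa g$ and $g(\zeta)\le\epsilon e^{-\zeta}$. Put

$$f(x)=\sup_{\zeta\ge0}\big\{\big(\phi(\zeta)+\zeta g(\zeta)\big)b(x)-g(\zeta)a(x)\big\}.$$

Both $\phi(\zeta)+\zeta g(\zeta)$ and $g(\zeta)$ lie in $[0,\epsilon]$ and tend to $0$ as $\zeta\to\infty$. So $f$ is finite, sublinear and nonnegative. Choose $\epsilon$ so small that $f(x^0)\le\frac12$ and $f(-y^j)\le1$ for all $j$.

Where $a$ and $b$ are positive, convexity of $\phi$ gives $f=b\,\phi(a/b)$. There $f$ is differentiable, with derivative $-g(a/b)$ in the direction $u$.

Let $\Theta_k$ be the restriction of $\nabla h(x^k)$ to $L$. The optimality condition for (12) says that $\Theta_k-\Theta_{k+1}$ is a subgradient of $f|_L$ at $x^{k+1}$. The function $f$ is constant along $v$, nonincreasing along $u$ and nondecreasing along $w$. Hence $\Theta_k=q_ka-r_kb$ with nondecreasing $q_k$ and $r_k$, and $x^k=X(q_k,r_k)$.

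By sublinearity, $\Theta_k-\Theta_{k+1}\le f$ on $L$, with equality at $x^{k+1}$. Writing $\Phi_k=\Phi(q_k,r_k)$, we obtain

$$\Phi_k-f(x^k)\le\Theta_{k+1}(x^k)-h(x^k)\le\Phi_{k+1}\le\Theta_k(x^{k+1})-h(x^{k+1})\le\Phi_k. \tag{16}$$

We prove by induction that $(q_k,r_k)\in W$. For $k=0$ this is (11). Assume it up to the index $k$, and put $\zeta_i=\zeta(x^i)$. For $1\le i\le k$, (13) shows that $f$ is differentiable at $x^i$, so $q_i-q_{i-1}=g(\zeta_i)$. By (15),

$$f(x^i)\le B_0\,\kappa(\zeta_i)\,g(\zeta_i)\le\frac{q_0(q_i-q_{i-1})}{2q_i^2}\le\frac{q_0}2\Big(\frac1{q_{i-1}}-\frac1{q_i}\Big).$$

Thus $\sum_{i=0}^kf(x^i)\le1$. By (11) and (16), $247\le\Phi_{k+1}\le250$, which completes the induction. It also follows that $\{x^k\}$ is bounded and $f(x^k)\le1$.

Finally, suppose that $\{r_k\}$ is bounded. By (14), so is $\{q_k\}$, and both sequences converge. Then $x^k$ converges to a point of $S\cap L$, where $b>0$, so $\{\zeta_k\}$ is bounded. This keeps $q_k-q_{k-1}=g(\zeta_k)$ away from zero, a contradiction. Hence $r_k\to\infty$. Now (14) gives $\limsup_kq_k/r_k\le t_i$ for every $i$, so $q_k/r_k\to0$. $\square$

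**Theorem 6.1** *Suppose that $\Omega$ does not satisfy G. Then there are an essentially smooth, strongly convex kernel $h$, a point $x^0\in S$, and a map $F:\mathbb R^n\to\mathbb R^2$ with convex Lipschitz components, such that the following hold for $C=\mathbb R^2_+$:*

(i) *$(D_h,D_h)\in\mathcal F(\Omega)$, and $(P_5)$ and assumptions A and B are satisfied.*

(ii) *EIPM with $d=D_h$ and constant $\beta_k$, $e_k$ generates from $x^0$ a bounded sequence that does not converge.*

*The kernel is of class $C^\infty$ on $S$ and bounded on bounded subsets of $\Omega$.*

Proof. Take $h$, $f$ and $\{x^k\}$ from Propositions 6.1 and 6.2, and put

$$F=\big(f,\ \operatorname{dist}(\cdot,L)\big),\qquad\beta_k=\sqrt2,\qquad e_k=(1,1)/\sqrt2.$$

Since $F(0)=0\preceq F(x)$ for all $x$, assumptions A and B hold. The rest of (i) follows from strong convexity and essential smoothness.

As $x^k\in L$, we have $\Omega_k=\{x\in\Omega\cap L:f(x)\le f(x^k)\}$. The point $x^{k+1}$ given by (12) belongs to this set, and minimizes on it the first component of $F+\beta_kD_h(\cdot,x^k)e_k$. It is therefore weakly efficient for the subproblem, and $\{x^k\}$ is generated by EIPM.

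For large $j$, let $k=k(j)$ be the first index with $q_{k+1}/r_{k+1}<\alpha_j/\gamma_j$. Then $q_k/r_k\ge\alpha_j/\gamma_j$, and $k(j)\to\infty$. Some point of the segment $[\Theta_k,\Theta_{k+1}]$ is a positive multiple of $\eta_j$. That is,

$$\Theta_k=\mu\eta_j+t\Delta,\qquad\Delta=\Theta_k-\Theta_{k+1},\quad\mu>0,\quad0\le t\le1.$$

Since $\Delta\le f$ on $L$, we have $\Delta(y^j)\ge-1$ and $\Delta(x^k)\le1$. By (9),

$$250\ge\Phi_k\ge\Theta_k(y^j)-h(y^j)\ge\frac\mu2-3. \tag{17}$$

Thus $\mu\le506$, and (10) applies:

$$247\le\Phi_k=\Theta_k(x^k)-h(x^k)\le\frac\mu2-\mu\big(s(x^k)-s_j\big)^2+1. \tag{18}$$

From (18) we get $\mu\ge492$. From (17) and (18) together we get $\mu(s(x^k)-s_j)^2\le4$. Therefore

$$\Big|s(x^{k(j)})-\frac{(-1)^j}4\Big|<\frac1{10}$$

for all large $j$, and $\{x^k\}$ does not converge. $\square$

Proof of Theorem 3.1. Statements (a) and (b) are equivalent by Proposition 4.1 and Theorem 4.1. Theorem 5.1 shows that (a) implies (c). Lemma 2.3 shows that (c) implies (d). Theorem 6.1 shows that (d) implies (a). $\square$

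**Remark 6.1** *The second objective only confines the iterates to $L$. The same sequence is generated by the scalar Bregman proximal method applied to the lsc convex function $f+I_L$. When $n=3$, the single objective $f$ suffices.*

**Remark 6.2** *If (3) were required only for $\bar y\in S$, every essentially smooth kernel would satisfy $(P_6)$. Indeed, (2) holds when $y\in S$. When $y$ is a boundary point, choose a closed ball of radius $\epsilon$ about $\bar y$ inside $S$, and let $M$ bound $h$ on it. The gradient inequality on this ball gives*

$$D_h(\bar y,y^k)\ge h(\bar y)-M+\epsilon\|\nabla h(y^k)\|\to+\infty.$$

*Theorem 6.1 thus shows that this weaker form of $(P_6)$ does not ensure convergence.*

**Remark 6.3** *Theorem 6.1 produces one failing kernel on each set that violates G. It does not assert that all kernels fail there, or that the failing kernel is continuous at the boundary. The cylinder $\{x\in\mathbb R^3:x_1^2+x_2^2\le1,\ |x_3|\le1\}$ violates G, yet by Theorem 5.2 every continuous kernel gives convergence on it. We have not characterized the sets with this last property.*
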